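# Limits of Adversarial Robustness: Sharp Bounds for Optimal Information Bottleneck Encoders on Smooth Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck (IB) has been proposed as a defense against adversarial examples because it approximates a minimal sufficient statistic. We determine how much robustness exact optimization of IB can guarantee. We consider finite tasks with $k$ labels, and attacks that stay in the support of the data and change each conditional label probability by a factor of at most $e^\rho$, where $\rho\le 1/16$. Under such an attack, the minimal sufficient statistic loses at most $\rho^2/2$ nats of label information. For optimal IB encoders with compression weight $\beta\le1/2$, we prove that the worst-case loss is, up to absolute constants,

$$\rho^2+D\min\{1,\ \rho(D+\sqrt D)/\beta\},\qquad D=\log(1+k\beta).$$

At $\beta\asymp1/k$, there are tasks on which every optimal encoder keeps almost all label information on benign data and almost none under an attack with $\rho=O(1/k)$. After averaging $\beta$ over a dyadic interval in $(0,1]$, the loss is $O(\sqrt\rho\,(1+I(X;Y)))$. This is also sharp when the number of labels is unrestricted.

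## 1. Introduction

Small input perturbations can change the predictions of accurate classifiers. One explanation is that learned features carry more information than the task needs. The suggested remedy is to choose a representation $T$ of the input $X$ that maximizes

$$I(Y;T)-\beta I(X;T).\tag{1}$$

The paper *Improving Adversarial Robustness: An Information-Theoretic Perspective* (Anonymous; hereafter IAR) develops this view. It relates robustness to minimal sufficiency. It then bounds the *oblivious vulnerability* $|I(Y;T)-I(Y;T')|$, where $T'$ is the feature of the attacked input, and observes in experiments that the corresponding accuracy gap shrinks as compression increases.

The bound in IAR holds for every Lipschitz encoder, so it makes no use of optimality in (1). It grows with the feature alphabet and does not vanish with the size of the attack. This raises the question of whether an encoder that solves (1) inherits the robustness of the statistic it approximates.

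We make four contributions. (1) We prove a concentration inequality satisfied by every global optimizer of (1). (2) For tasks whose label distribution varies slowly, we derive a vulnerability bound that needs no Lipschitz assumption on the encoder and does not depend on the feature alphabet or on $p(x)$. (3) We construct tasks that match this bound for all $k\ge2$, $\beta\le1/2$ and $\rho\le1/16$. They show that compression can itself create vulnerability. (4) We find the sharp $k$-independent bound after averaging over $\beta$.

All results concern global optimizers on finite input sets and attacks within the support. As in IAR's bound, vulnerability is measured by mutual information.

## 2. Related Work

Alemi et al. (2016) reported robustness gains from variational IB. Theorem 2 of IAR and the related Theorem 3.2 of Wang et al. (2021) are the closest bounds to ours. Pensia et al. (2020) impose smoothness through a Fisher information penalty, and Zhu et al. (2020) optimize a worst-case mutual information. Korshunova et al. (2021) gave evidence that gradient obfuscation inflated the reported gains. In the example of Tsipras et al. (2019), the label posterior is itself highly sensitive to the attack. Our lower bounds hold with exact optimization and a posterior that barely moves.

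Phase transitions of IB are studied by Wu & Fischer (2020) and Agmon (2023). Linear segments of the IB curve, at which the solution jumps, appear in Witsenhausen & Wyner (1975), Kolchinsky et al. (2019) and Benger et al. (2023). These works describe how the optimizer changes with $\beta$. We use such segments to attack one fixed optimizer, and we prove that no other attack does better by more than a constant factor in the worst case.

Several of our tools are classical.

- The Gibbs form of an optimizer is due to Tishby et al. (2000), and condition (5) below is the Kuhn–Tucker condition of rate-distortion theory (Berger, 1971).
- Theorem 1 is a log-loss, exponential-moment analogue of the cluster stability condition of Rose (1994). Its proof borrows Dirichlet mixtures from universal coding (Krichevsky & Trofimov, 1981).
- Appendix C uses the strong data processing constant (Anantharam et al., 2013) and a symmetrization argument as in Witsenhausen & Wyner (1975).
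- Appendix E uses the point–line pair from the study of non-extractable mutual information (Chernov et al., 2002), with the counting argument of Kővári, Sós & Turán (1954).

## 3. A Necessary Condition for Optimality in IB

Logarithms are natural, and $c,C$ denote positive absolute constants. A *task* is a distribution $p(x,y)$ with at most $k$ labels, where $k\ge2$. Its inputs form a finite subset $\mathcal X$ of a normed space, and each has positive probability. Write $\pi_x=p(\cdot|x)$.

An *encoder* is a kernel $p(t|x)$ with a finite alphabet of any size. It is *$\beta$-optimal* if it maximizes (1). Maximizers exist by Carathéodory's theorem.

**Definition 1 (Smooth task).** *Fix $\epsilon>0$. An attack is a map $A:\mathcal X\to\mathcal X$ with $\|A(x)-x\|\le\epsilon$. A task is $\rho$-smooth if $\pi_{x'}(y)\le e^\rho\pi_x(y)$ for all $y$ whenever $\|x-x'\|\le\epsilon$.*

For example, a task whose log-posterior is $L$-Lipschitz is $L\epsilon$-smooth. Attacks stay in $\mathcal X$ because (1) says nothing about the encoder elsewhere. We put $X'=A(X)$ and $T'\sim p(\cdot|X')$, while $Y$ remains the label of $X$.

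On a smooth task, the minimal sufficient statistic $\pi_X$ is robust:

$$0\le I(Y;\pi_X)-I(Y;\pi_{X'})\le \mathbb E\,\mathrm{KL}(\pi_X\|\pi_{X'})\le\rho^2/2.\tag{2}$$

The last step is Hoeffding's lemma applied to the log-ratio.

For a given encoder, let $q_t=p(y|t)$ and $d(x,t)=\mathrm{KL}(\pi_x\|q_t)$. Throughout,

$$D=\log(1+k\beta),\qquad s=\rho(D+\sqrt D)/\beta .$$

**Theorem 1.** *For every $\beta>0$, every $\beta$-optimal encoder and every $t$ of positive probability,*
$$\mathbb E\big[e^{d(X,t)/(4\beta)}\,\big|\,T=t\big]\le e^{D/\beta}.$$

An optimal encoder cannot gain by adding a new feature value. The proof tests this fact on a random feature whose label distribution is close to $q_t$. Full proofs of all results are in the supplementary material.

## 4. Adversarial Robustness of Optimal IB Encoders

### 4.1. Upper Bound

**Theorem 2.** *Let $0<\beta\le1$ and $0<\rho\le1/16$. For every $\rho$-smooth task, every $\beta$-optimal encoder and every attack,*
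$$|I(Y;T)-I(Y;T')|\le C\big(\rho^2+D\min\{1,s\}\big).$$

An attack tilts the feature distribution exponentially, and Theorem 1 controls the tilt. When $s\le1/64$, the proof shows that the $\chi^2$-divergence of $(X,T')$ from $(X,T)$ is at most $Cs^2$. Optimality therefore supplies an averaged form of the encoder smoothness that IAR assumes.

### 4.2. Matching Lower Bound

**Theorem 3.** *Let $k\ge2$, $0<\beta\le1/2$ and $0<\rho\le1/16$. There are a $\rho$-smooth task on the real line with at most $k$ labels and an attack such that every $\beta$-optimal encoder satisfies*
$$I(Y;T)-I(Y;T')\ge c\big(\rho^2+D\min\{1,s\}\big).$$

For large $k$, the construction stacks copies of a task whose IB curve begins with a long segment of slope $\beta$. The signal weakens slightly from each copy to the next. The first copy is worth encoding and the last is not, so every optimizer must switch between the two behaviors. The attack moves each input down by one copy.

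We have $Ds\le Ck\rho$ for all $\beta$, and $Ds\asymp k\rho$ when $\beta\asymp1/k$. For $\rho\le1/k$, the worst loss over $\beta$ is therefore of order $k\rho$, compared with $\rho^2$ in (2). The loss can be almost total.

**Corollary 1.** *For every $\delta>0$ there is $C_\delta$ such that the following holds for all large $n$, with $k=2n+3$ and $\beta=1/(2n)$. There are a $(C_\delta/k)$-smooth task with $I(X;Y)\ge1/3$ and an attack such that every $\beta$-optimal encoder satisfies*
$$I(Y;T)\ge I(X;Y)-\delta,\qquad I(Y;T')\le\delta.$$

These encoders are nearly sufficient. They are also randomized functions of $\pi_X$, so they are at least as compressed as the minimal sufficient statistic. Yet that statistic loses only $O_\delta(k^{-2})$ nats under the same attack. By Theorem 2, so do the optimizers for all small enough $\beta$. The monotone trend observed in IAR is thus not a general property of IB.

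## 5. Robustness Analysis for a Typical β

The tasks above are tuned to $\beta$, so one may hope to avoid the loss by choosing $\beta$ at random. For a fixed task, let $\Delta(\beta)$ be the supremum of $|I(Y;T)-I(Y;T')|$ over all $\beta$-optimal encoders and all attacks. The integral below may be read as an upper integral.

**Theorem 4.** *Let $0<\rho\le1/16$ and $0<\beta_0\le1/2$.*

*(a) Every $\rho$-smooth task satisfies*
$$\int_{\beta_0}^{2\beta_0}\Delta(\beta)\,\frac{d\beta}{\beta}\le20\sqrt\rho\,\big(1+I(X;Y)\big).$$

*(b) There is a $\rho$-smooth task, whose number of labels depends on $\rho$ and $\beta_0$, with the following property. For every $\beta\in[1.2\beta_0,1.3\beta_0]$, some attack makes every $\beta$-optimal encoder satisfy*
$$I(Y;T)-I(Y;T')\ge c\sqrt\rho\,\big(1+I(X;Y)\big).$$

Randomizing $\beta$ removes the factor $k$, but the best $k$-independent guarantee is of order $\sqrt\rho$. In the task of part (b), an input has two incompatible good descriptions, one through a point and one through a line. Relative to $I(X;Y)$, their objective values differ by $O(\rho)$, while their label information differs by order $\sqrt\rho$. The attack decides which description the encoder uses.

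## 6. Conclusion

For finite smooth tasks with $\rho\le1/16$ and $\beta\le1/2$, we have determined the worst-case oblivious vulnerability of optimal IB encoders up to absolute constants. It can be far larger than that of the minimal sufficient statistic, and averaging over $\beta$ does not close the gap. Any better guarantee for all such tasks must use something beyond exact optimization of (1), such as a smoothness constraint on the encoder or adversarial training.

# Supplementary Material

We use the Donsker–Varadhan (DV) inequality $\mathbb E_\mu F\le \mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^F$. For $\beta\le1$, concavity gives

$$D/\beta\ge\log(1+k)\ge1.\tag{3}$$

## A. Optimality Conditions and Proof of Theorem 1

A *codebook* is a finite list of label distributions $q_t$ with probabilities $r(t)$. It defines $d(x,t)=\mathrm{KL}(\pi_x\|q_t)$ and

$$Z(x)=\sum_t r(t)e^{-d(x,t)/\beta},\qquad G_x(t)=r(t)e^{-d(x,t)/\beta}/Z(x).$$

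For any encoder $P_x$,

$$\mathbb Ed+\beta\,\mathbb E\,\mathrm{KL}(P_X\|r)=-\beta\,\mathbb E\log Z+\beta\,\mathbb E\,\mathrm{KL}(P_X\|G_X).\tag{4}$$

Also $\mathbb Ed\ge I(X;Y)-I(Y;T)$ and $\mathbb E\,\mathrm{KL}(P_X\|r)\ge I(X;T)$. Both are equalities for the encoder's own codebook, in which $r(t)=p(t)$ and $q_t=p(y|t)$.

It follows that a $\beta$-optimal encoder equals $G$ for its own codebook, and that this codebook maximizes $\mathbb E\log Z$. In particular, the encoder depends on $x$ only through $\pi_x$. Mix in any other codebook, with normalizer $Z^\circ$, and differentiate at weight zero to get

$$\mathbb E[Z^\circ(X)/Z(X)]\le1.\tag{5}$$

Taking a codebook with the single word $q$ and applying Bayes' rule gives

$$\mathbb E\Big[\exp\Big(\tfrac1\beta\sum_y\pi_X(y)\log\tfrac{q(y)}{q_t(y)}\Big)\,\Big|\,T=t\Big]\le1.\tag{6}$$

The next lemma says that an optimizer is nearly optimal on each part of the input set.

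**Lemma 1.** *Let $T$ be $\beta$-optimal and let $B\subseteq\mathcal X$ have probability $\eta>0$. Let the subscript $B$ denote conditioning on $X\in B$, and put $\tilde I_B=I_B(X;Y)-\mathbb E_Bd$. Then $\tilde I_B\le I_B(Y;T)$ and*
$$\tilde I_B-\beta I_B(X;T)\ge\max_S\big[I_B(Y;S)-\beta I_B(X;S)\big]-\beta\log(1/\eta),$$
*where $S$ ranges over encoders.*

*Proof.* The first claim is the bound on $\mathbb Ed$ above. Let $Z^\circ$ come from an optimal codebook for the conditioned task. By (5) and Jensen's inequality, $\mathbb E_B\log(Z^\circ/Z)\le\log(1/\eta)$. By (4), $\mathbb E_Bd+\beta I_B(X;T)\le-\beta\,\mathbb E_B\log Z$. Combining these proves the second claim. ∎

*Proof of Theorem 1.* Pad the label set to size $k$ and put $\lambda=1/\beta$. Draw $q$ from the Dirichlet law with parameters $1+\lambda q_t(y)$. Fix $\pi=\pi_x$ with $p(x|t)>0$. In terms of the digamma function $\psi$, the Dirichlet moment formula reads

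$$\log\mathbb E_q\prod_yq(y)^{\lambda\pi(y)}=\lambda\int_0^1\Big[\sum_y\pi(y)\,\psi\big(1+\lambda q_t(y)+u\lambda\pi(y)\big)-\psi(k+\lambda+u\lambda)\Big]du.$$

Since $\psi(1+z)\ge\log z\ge\psi(z)$, the integrand is at least

$$\sum_y\pi(y)\log\frac{q_t(y)+u\pi(y)}{1+u}-D\ \ge\ \sum_y\pi(y)\log q_t(y)+\frac{u}{1+u}\,d(x,t)-D.$$

The last step uses concavity of the logarithm. We have $\int_0^1\frac u{1+u}\,du=1-\log2>1/4$. Averaging (6) over $q$ proves the theorem. ∎

## B. Proof of Theorem 2

Let $P,P'$ be the laws of $(X,T)$ and $(X,T')$, with expectations $\mathbb E,\mathbb E'$. They have the same support, because $\pi_x$ and $\pi_{x'}$ do, where $x'=A(x)$. Put $K=\mathrm{KL}(P'\|P)$ and

$$w(x,t)=\sum_y\big(\pi_{x'}(y)-\pi_x(y)\big)\log\frac{q_t(y)}{\pi_x(y)}.$$

Then

$$d(x',t)=d(x,t)-w(x,t)+\mathrm{KL}(\pi_{x'}\|\pi_x),\tag{7}$$

so the Gibbs form gives $f:=dP'/dP=e^{w/\beta}/\mathbb E[e^{w/\beta}|X]$.

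By Pinsker's inequality,

$$\sum_y\pi_x|\log(q_t/\pi_x)|\le d+2\sum_y(q_t-\pi_x)_+\le d+\sqrt{2d}.$$

Since $|\pi_{x'}-\pi_x|\le(e^\rho-1)\pi_x$, we get $|w|\le2\rho(d+\sqrt d)$. Jensen's inequality now yields

$$\beta K\le\mathbb E'w-\mathbb Ew\le2\rho\big(\mathbb E'd+\sqrt{\mathbb E'd}+\mathbb Ed+\sqrt{\mathbb Ed}\big).\tag{8}$$

Let $q'_t$ be the law of $Y$ given $T'=t$, and put $\Gamma=\sum_tP'(t)\,\mathrm{KL}(q'_t\|q_t)$. Applying DV and (6) with $q=q_t'$ gives $\mathrm{KL}(q'_t\|q_t)\le\beta\,\mathrm{KL}(P'_{X|t}\|P_{X|t})$. Therefore

$$I(Y;T)=I(X;Y)-\mathbb Ed,\qquad I(Y;T')=I(X;Y)-\mathbb E'd+\Gamma,\qquad0\le\Gamma\le\beta K.\tag{9}$$

**Case $s\le1/64$.** Put $U=1+d/D$. Theorem 1, (3) and Jensen's inequality give $\mathbb Ee^{U/4}\le e^{5/4}$. Also $|w|\le2\beta sU$.

Let $W=U+4\log\mathbb E[e^{U/4}|X]$. Jensen's inequality gives $|\log f|\le2sW$, and Cauchy–Schwarz gives $\mathbb Ee^{W/8}\le e^{5/4}$. Hence

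$$\mathbb E(f-1)^2\le4s^2\,\mathbb E[W^2e^{W/16}]\le Cs^2.$$

Using $K\le\mathbb E(f-1)^2$, the bound $\mathbb EU^2\le C$ and Cauchy–Schwarz, we obtain

$$K\le Cs^2,\qquad|\mathbb E'd-\mathbb Ed|\le CsD,\qquad\mathbb E'|w|\le C\beta s.\tag{10}$$

By (9) and (3), the vulnerability is at most $CsD$.

**Case $s>1/64$.** Theorem 1 gives $\mathbb Ed\le4D$, and together with DV it gives $\mathbb E'd/4\le\beta K+D$. Substituting (8) and using $2\rho\le1/8$, we get $\mathbb E'd\le C(D+\rho^2)$. By (9), both $I(Y;T)$ and $I(Y;T')$ lie within $C(D+\rho^2)$ of their common upper bound $I(X;Y)$. ∎

## C. Critical Families

**Lemma 2.** *There are absolute constants $k_1$ and $c_0>0$ with the following property. For $k\ge k_1$ and $0<\beta\le1/2$, there are a finite random variable $V$ and distributions $\pi_v^\theta$ on at most $k$ labels, for $|\theta|\le1/5$, that satisfy (i)–(iii). Here $I_\theta$ denotes information when $Y\sim\pi^\theta_V$, and $S$ is any encoder of $V$.*

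*(i) $I_0(Y;S)\le\beta I(V;S)$, with equality for some $S^*$ satisfying $I_0(Y;S^*)\ge c_0D$. Also $I_0(Y;V)\le CD$.*

*(ii) $I_\theta(Y;S)=(1+\kappa\theta)I_0(Y;S)$ for some $\kappa=\kappa(\theta,S)\in[1,3]$.*

*(iii) The support of $\pi_v^\theta$ does not depend on $\theta$, and on it $|\partial_\theta\log\pi_v^\theta(y)|\le C\min\{1,\sqrt D\}$.*

*Proof.* **Case $k\beta\ge3$.** Put $n=\lfloor1/(2\beta)\rfloor$ and $Q=\lfloor(k-1)\beta\rfloor$. Then $1/4\le n\beta\le1/2$ and $\log Q\asymp D$.

Let $V$ be uniform on the vectors in $\mathbb Z_Q^{n+1}$ with sum zero. With probability $n\beta(1+\theta)$, let $Y=(i,V_i)$ for a uniform index $i$. Otherwise let $Y$ be an erasure symbol. This uses $(n+1)Q+1\le k$ labels, and

$$I_\theta(Y;S)=\frac{n\beta(1+\theta)}{n+1}\sum_iI(V_i;S).$$

Any $n$ coordinates of $V$ are independent, so $\sum_{i\ne j}I(V_i;S)\le I(V;S)$ for each $j$. Averaging over $j$ proves (i), with $S^*=V$ and $I_0(Y;V)=n\beta\log Q$. Property (ii) holds with $\kappa=1$. The derivative in (iii) is at most $5/4$ in absolute value. We call this the *parity family*.

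**Case $k\beta<3$.** Put $m=\lfloor k/6\rfloor$ and $n=2\lceil m/100\rceil$, so that $D\asymp m\beta\le1/2$. The binary entropy of $1/50$ is below $1/5$ bit. For large $m$, the Gilbert–Varshamov bound therefore gives a binary linear code of length $m$ and distance above $n$ with at most $m/5$ parity checks. Its dual is a subgroup $\mathcal C\subseteq\{\pm1\}^m$ of size at most $2^{m/5}$. A uniform $V\in\mathcal C$ has unbiased, $n$-wise independent coordinates.

For $|u|\le n/2$ we have $e^u\le\sum_{j<n}u^j/j!+2u^n/n!$. Comparing moments with those of independent signs shows that, for $\|a\|_1\le n/2$,

$$\mathbb Ee^{\langle a,V\rangle}\le2e^{\|a\|_2^2/2}-1\le e^{\|a\|_2^2}.$$

Let $\mu$ be a law on $\mathcal C$ with mean $b$ and divergence $R(\mu)$ from uniform. Applying DV with $a=b/100$ and with $a=b/2$ gives

$$\|b\|_2^2\le200R(\mu)\ \text{ always},\qquad\|b\|_2^2\le4R(\mu)\ \text{ if }\|b\|_1\le n.$$

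Define

$$\phi(z)=\tfrac{1+z}2\log(1+z)+\tfrac{1-z}2\log(1-z)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}.$$

Then $z^2/2\le\phi(z)\le z^2\log2$ for $|z|\le1$, and

$$2\le z\phi'(z)/\phi(z)\le2.2\qquad(0<|z|\le1/2).\tag{11}$$

For $0<\gamma\le1/2$, put

$$\xi(\gamma)=\sup_{\mu:\,R(\mu)>0}\frac{\sum_i\phi(\gamma b_i)}{m\,R(\mu)}.$$

The ratio is always at most $200\gamma^2/m$. It is at most $2.8\gamma^2/m$ when $\|b\|_1\le n$, and it exceeds $3\gamma^2/m$ at a point mass. By compactness, the supremum is attained at some $\mu^*$ whose mean satisfies $\|b^*\|_1\ge n$. By (11), $\xi$ is continuous. We can therefore choose $\gamma$ with

$$\xi(\gamma)=\beta,\qquad m\beta/200\le\gamma^2\le m\beta/3\le1/6.$$

On the $2m$ labels $(i,y)$ with $y=\pm1$, set

$$\pi_v^\theta(i,y)=\frac{1+(1+\theta)\gamma yv_i}{2m}.$$

Then

$$I_\theta(Y;S)=\frac1m\sum_i\mathbb E\,\phi\big((1+\theta)\gamma\,\mathbb E[V_i|S]\big).$$

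The definition of $\xi$ gives $I_0(Y;S)\le\beta I(V;S)$. For equality, let $S^*$ be uniform on $\mathcal C$, and let $V$ be its coordinatewise product with an independent sample from $\mu^*$. Then $V$ is uniform, $I(V;S^*)=R(\mu^*)$, and

$$I_0(Y;S^*)=\beta R(\mu^*)\ge\frac{\gamma^2\|b^*\|_2^2}{2m}\ge\frac{\gamma^2n^2}{2m^2}\ge cD.$$

Also $I_0(Y;V)=\phi(\gamma)\le CD$, which completes (i). Since $(1+\theta)\gamma\le1/2$, (11) places $I_\theta(Y;S)$ between $(1+\theta)^2I_0(Y;S)$ and $(1+\theta)^{2.2}I_0(Y;S)$. This gives (ii). The derivative in (iii) is at most $2\gamma$ in absolute value. ∎

## D. Proofs of Theorem 3 and Corollary 1

In the layered tasks below, $X=(V,J)$, where the *layer* $J$ is independent of $V$. We place inputs with the same $v$ on the line in order of $j$, at spacing $\epsilon$. Different values of $v$ are placed far apart.

**Step 1: the term $D\min\{1,s\}$ for $k\ge k_0$.** Here $k_0\ge k_1$ is a large absolute constant. Take the family of Lemma 2, and put $M=20/c_0$ and $\theta=M\beta/D$. By (3), $\theta\le1/5$ if $k_0$ is large.

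Use $3N$ equally likely layers, with label law $\pi_v^{\theta_j}$ in layer $j$. Set $\theta_j=\theta$ for $j\le N$ and $\theta_j=-\theta$ for $j\ge2N$, and interpolate linearly in between. By (iii), the task is $\rho_N$-smooth for

$$\rho_N=\frac{\beta s_N}{D+\sqrt D},\qquad s_N=\frac{C_1}N,$$

where $C_1\ge1$ is absolute. Choose $N=\lceil C_1/\min\{s,1/64\}\rceil$, so that $\rho_N\le\rho$ and $s_N\le1/64$. The attack sends $j$ to $\min\{j+1,3N\}$.

Fix any $\beta$-optimal encoder. On the first $N$ layers it acts as a single encoder $T_+$ of $V$, and on the last $N$ as a single encoder $T_-$. Let $d_\pm$ be the means of $d$ on these two blocks, and put $\tilde I_\pm=I_{\pm\theta}(Y;V)-d_\pm$.

On the first block, Lemma 1 with $S=S^*$ and Lemma 2 give

$$\tilde I_+-\beta I(V;T_+)\ge\theta c_0D-\beta\log3>0,\qquad\tilde I_+\le(1+3\theta)\beta I(V;T_+).$$

Thus $3\theta\tilde I_+\ge\theta c_0D-\beta\log3$, so $\tilde I_+\ge0.31c_0D$.

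On the last block, comparison with a constant encoder gives

$$\tilde I_--\beta I(V;T_-)\ge-\beta\log3,\qquad\tilde I_-\le(1-\theta)\beta I(V;T_-).$$

Thus $\tilde I_-\le(\beta/\theta)\log3\le0.06c_0D$.

Since $I_\theta(Y;V)-I_{-\theta}(Y;V)\le C\theta D\le C\beta$, we conclude that

$$d_--d_+\ge c_0D/4-C\beta.$$

The law of $X'$ is obtained from that of $X$ by moving the mass of layer $1$ to layer $3N$. Hence

$$\mathbb E\,d(X',T')-\mathbb E\,d(X,T)=\frac{d_--d_+}{3N}.$$

Apply (7), (9) and (10) with $\rho_N$ in place of $\rho$, and note that $\rho_N^2\le\beta s_N^2$. This gives

$$I(Y;T)-I(Y;T')\ge\frac{d_--d_+}{3N}-\mathbb E'|w|-\frac{\rho_N^2}2-\beta K\ge\frac{c_0D/12-C\beta}N.$$

By (3), this is at least $cD\min\{1,s\}$ once $k_0$ is large.

**Step 2: the same term for $k<k_0$.** Now $D\min\{1,s\}\le C\beta\theta$, where $\theta=\frac1{10}\min\{1,\rho/\sqrt\beta\}$.

Let $V$ be a uniform sign, let $Y\in\{\pm1\}$, and put $\gamma=\sqrt{3\beta/2}$. Layer 1 has mass $1-\eta$ and label mean $\gamma v$. Layer 2 has mass $\eta$ and label mean $(1-\theta)\gamma v$. The log-ratios between layers are at most $\theta\gamma/(1-\gamma)\le\rho$. The attack sends layer 1 to layer 2.

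Write a codeword as the label law with mean $\tanh h$. An optimal codebook is then a probability measure $r$ on the compact set $\{|\tanh h|\le\gamma\}$. At $\eta=0$, Jensen's inequality gives

$$\mathbb E\log Z\le\text{const}+\log\int\frac{\cosh(\gamma h/\beta)}{(\cosh h)^{1/\beta}}\,dr(h),$$

with equality exactly when $Z$ is the same at both signs.

The logarithmic derivative of the integrand is $(\gamma\tanh(\gamma h/\beta)-\tanh h)/\beta$. On $h>0$, the ratio $\gamma\tanh(\gamma h/\beta)/\tanh h$ decreases strictly from $3/2$ to $\gamma<1$. So the integrand has exactly two maximizers $\pm h_*$, and the unique optimal $r$ is uniform on them. With $a=\gamma h_*/\beta\le3$, this codebook gives

$$I(Y;T)=\phi(\gamma\tanh a),\qquad I(Y;T')=\phi\big(\gamma\tanh((1-\theta)a)\big).$$

Comparison with the encoder $S=V$ gives $I(Y;T)\ge\phi(\gamma)-\beta\log2\ge\beta/20$. Hence $\tanh^2a\ge1/30$. The function $u\mapsto\phi(\gamma\tanh u)$ therefore has derivative at least $c\beta$ on $[0.9a,a]$, and the loss is at least $c\beta\theta$.

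The objective $\mathbb E\log Z$ and both informations are jointly continuous in $\eta$ and in $r$ under the weak topology. By compactness and uniqueness, every optimizer suffers at least half this loss when $\eta>0$ is small enough.

**Step 3: the term $\rho^2$.** If $\rho^2\le36\beta$, then (3) gives $\rho^2\le36D\min\{1,s\}$, and the previous steps suffice.

Otherwise take two equally likely inputs at distance $\epsilon$, with sign labels of means $\pm\rho/3$. This task is $\rho$-smooth. Comparison with $S=X$ gives $I(Y;T)\ge\rho^2/18-\beta\log2\ge\rho^2/36$. A constant attack gives $I(Y;T')=0$.

Choosing the construction for the larger of the two terms proves Theorem 3. ∎

*Proof of Corollary 1.* Use the parity family with $Q=2$ and $\beta=1/(2n)$. It has $2n+3$ labels and $I_0(Y;V)=\frac12\log2>1/3$. Take two layers with parameters $\theta$ and $-\theta$ and masses $1-\eta$ and $\eta\le1/2$, where $\theta=M\beta\le1/5$. The task is $(5M/(4n))$-smooth, and $I(X;Y)\ge I_0(Y;V)$. The attack sends the first layer to the second.

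Let $T_\pm$ be the restrictions of an optimizer to the two layers. We have $I_{\pm\theta}=(1\pm\theta)I_0$ and $I_0(Y;S)\le\beta I(V;S)$. Lemma 1, with $S=V$ on the first layer and $S$ constant on the second, therefore gives

$$I_0(Y;T_+)\ge I_0(Y;V)-\frac{\log(1/\eta)}M,\qquad I_0(Y;T_-)\le\frac{\log(1/\eta)}M.$$

Conditioning on $J$ changes any mutual information by at most $H(J)$. So both $I(X;Y)-I(Y;T)$ and $I(Y;T')$ are at most

$$2H(J)+\eta+\frac{2\log(1/\eta)}M.$$

Choose $\eta$ small, then $M$ large, and then $n$ large. ∎

## E. Proof of Theorem 4

### E.1. The upper bound

Write $I=I(X;Y)$. By (9), $\mathbb Ed\le I$ and $\mathbb E'd\le I+\beta K$. Using $\sqrt u\le(1+u)/2$ in (8), we get

$$\beta K\le g:=8\rho(1+I).$$

Regard $T'$ as an encoder of $X$. By (4), its value in (1) is within $g$ of the optimum.

The function $\Phi(\lambda)=\max_S[\lambda I(Y;S)-I(X;S)]$ is convex, and its right derivative $\Phi'$ takes values in $[0,I]$. For $S\in\{T,T'\}$, $\lambda=1/\beta$ and any $\lambda'>0$,

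$$\Phi(\lambda')\ge\Phi(\lambda)-\lambda g+(\lambda'-\lambda)I(Y;S).$$

Taking $\lambda'=\lambda e^{\pm h}$ with $h=\sqrt\rho$ gives

$$\Phi'(\lambda e^{-h})-2g/h\le I(Y;S)\le\Phi'(\lambda e^h)+g/h.$$

Hence $\Delta(\beta)\le\Phi'(\lambda e^h)-\Phi'(\lambda e^{-h})+3g/h$. Integrating in $\log\lambda$ and using monotonicity of $\Phi'$ bounds the integral by $2hI+(3g/h)\log2\le20\sqrt\rho\,(1+I)$. ∎

### E.2. An incidence lemma

Consider the incidence graph between the points of $\mathbb F_Q^2$ (side 0) and its nonvertical lines (side 1). It is $Q$-regular with $Q^3$ edges, and two distinct vertices have at most one common neighbor. Write an edge as $v=(v_0,v_1)$.

**Lemma 3.** *For any law $\mu$ of a random edge $V$, the edges can be partitioned into $E_0,E_1,E_2$ as follows. For $\tau\in\{0,1\}$, the endpoint $v_\tau$ determines $v$ within $E_\tau$. If $\eta=\mu(E_2)>0$, then conditionally on $V\in E_2$,*
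$$H(V|V_0)+H(V|V_1)\le\tfrac23H(V)+2\log(1/\eta).$$

*Proof.* Let $\mu_0,\mu_1$ be the marginals. Each vertex selects one neighbor of largest marginal mass. Let $E_\tau$ consist of the edges selected from side $\tau$, assigning overlaps to $E_0$. Let $E_2$ be the remaining edges.

For a line $l$, let $a_l$ be the total $\mu_0$-mass of its unselected points. None of these outweighs the selected point, so $a_l^2\le\sum_{u\ne u'\in l}\mu_0(u)\mu_0(u')$. Summing over lines gives $\sum_la_l^2\le1$. By Cauchy–Schwarz,

$$\sum_{v\in E_2}\mu_0(v_0)\mu_1(v_1)^{1/2}\le1.$$

The same holds with the sides exchanged. Another application of Cauchy–Schwarz gives $\sum_{v\in E_2}(\mu_0(v_0)\mu_1(v_1))^{3/4}\le1$.

Now condition on $E_2$. The new marginals are at most $\mu_\tau/\eta$, so Gibbs' inequality yields

$$H(V)\le\tfrac34\big(H(V_0)+H(V_1)\big)+\tfrac32\log(1/\eta).$$

Substituting $H(V_\tau)=H(V)-H(V|V_\tau)$ proves the claim. ∎

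### E.3. The lower bound

By adjusting $c$, we may assume $\rho\le10^{-3}$. We first treat $\beta_0=1/2$, so that $z:=1-\beta\in[0.35,0.4]$.

**The task.** Put $m=\lceil5/\sqrt\rho\,\rceil$. Let $Q$ be a large power of $2^m$, let $\Lambda=\log Q$, and let $V$ be a uniform edge. At each vertex, and for each $\ell\in\{0,1/m,\dots,1\}$, partition the incident edges into *cells* of size $Q^\ell$. Choose these partitions to be nested.

Put $\omega(a)=a-a^2/2$ on $[0,1]$. For $\tau\in\{0,1\}$, let $\omega_\tau$ be its linear interpolant with nodes $0$, $1$ and the points $i/m$ with $i\equiv\tau\pmod 2$. Then $0\le\omega-\omega_\tau\le1/(2m^2)$. The slopes of $\omega_\tau$ decrease and lie in $[0,1]$. They are therefore the tail probabilities of a random node $\ell_\tau$, which satisfies $\mathbb E\min\{a,\ell_\tau\}=\omega_\tau(a)$.

There are four equally likely layers $(\sigma,\theta)$, with $\sigma\in\{0,1\}$ and $\theta\in\{\rho/6,\rho/3\}$. In layer $(\sigma,\theta)$, the label is generated as follows.

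1. Choose a side $\tau$, with probabilities $p_\sigma=(1+\theta)/2$ and $p_{1-\sigma}=(1-\theta)/2$.
2. Draw $\ell$ from the law of $\ell_\tau$.
3. Output $\tau$, $\ell$, $V_\tau$ and the level-$\ell$ cell of $V$ at $V_\tau$.

Place the four copies of each edge within distance $\epsilon$ of one another, and place different edges far apart. The task is $\rho$-smooth because $(1+\rho/3)/(1-\rho/3)\le e^\rho$.

**The optimum in one layer.** Within a layer, objective (1) equals a constant plus

$$F_z(S)=H(V|Y,S)-zH(V|S).$$

Put $\Psi(z)=\max_{0\le a\le1}[p_\sigma\omega_\sigma(a)-za]\ge0$. We claim that

$$\Lambda\Psi(z)\le\max_SF_z(S)\le\Lambda\Psi(z)+2\qquad(0.34\le z\le0.41).\tag{12}$$

For the lower bound, let $S$ consist of $V_\sigma$ and the cell of $V$ there at a maximizing node $a$. Then $H(V|S)=a\Lambda$ and $H(V|Y,S)\ge p_\sigma\omega_\sigma(a)\Lambda$.

For the upper bound, we first check that the less likely side does no better. The function $p_{1-\sigma}\omega(a)-za$ is maximized at $a=1-2z/(1-\theta)$, where $\omega(a)>1/8$. At that point,

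$$p_\sigma\omega_\sigma(a)-p_{1-\sigma}\omega(a)\ge\theta/8-1/(2m^2)\ge0.$$

So $p_\tau\omega_\tau(a)-za\le\Psi(z)$ for both sides $\tau$ and all $a$.

Given any $S$, apply Lemma 3 to each conditional law of $V$. Refine $S$ by the index of the part containing $V$. This lowers $F_z$ by at most $\log3$. Condition on a value of the refined encoder, and write $H(V|V_\tau)=a_\tau\Lambda$. Then

$$H(V|Y)\le\Lambda\sum_\tau p_\tau\omega_\tau(a_\tau).$$

On a part $E_0$ or $E_1$, one $a_\tau$ is zero and the other is at most $H(V)/\Lambda$. Thus $H(V|Y)-zH(V)\le\Lambda\Psi(z)$.

On a part $E_2$, use $\omega_\tau(a)\le a$ and $(1+\theta)/3\le z$. Lemma 3 then gives $H(V|Y)-zH(V)\le2\log(1/\eta)$. This part has conditional probability $\eta$, so it contributes at most $2/e$ on average. Since $\log3+2/e<2$, (12) follows.

**Locating the optimizer.** Fix $z\in[0.35,0.4]$ and put $a^*=1-2z/(1+\theta)\in[0.2,0.31]$. The two choices of $\theta$ give values of $a^*$ whose difference lies in $[\rho/10,\rho/7]$. For at least one choice, $a^*$ is at distance at least $\rho/20$ from $\frac1m\mathbb Z$. Fix that $\theta$, and let $a<a^*<a+1/m$ be the two adjacent grid points.

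Between consecutive nodes with midpoint $u$, the slope of $p_\sigma\omega_\sigma(\cdot)-z(\cdot)$ is $p_\sigma(a^*-u)$. The maximizer $\alpha_\sigma$ in layer $(\sigma,\theta)$ is therefore the point of $\{a,a+1/m\}$ that is a node of $\omega_\sigma$. It remains the maximizer when $z$ changes by at most $\rho/50$.

Let $T_\sigma$ be the restriction of any $\beta$-optimal encoder to this layer. Lemma 1 and (12) give $F_z(T_\sigma)\ge\Lambda\Psi(z)-\log4$. Comparing this with (12) at $z\pm\rho/50$ shows that

$$H(V|T_\sigma)=\alpha_\sigma\Lambda+O(1/\rho).$$

Consequently, with $\zeta(u)=u-\frac{1+\theta}2\omega(u)$,

$$I(V;Y|T_\sigma)=(1-z)H(V|T_\sigma)-F_z(T_\sigma)=\Lambda\zeta(\alpha_\sigma)+O(1/\rho).$$

**The attack.** Move the layer with $\alpha_\sigma=a$ onto the layer with $\alpha_\sigma=a+1/m$, and leave all other inputs fixed.

For a fixed encoder $S$, the quantity $I(V;Y|S)$ is a nonnegative linear combination of $p_0$ and $p_1$. It therefore changes by a factor of at most $e^\rho$ between layers. Also $0\le\zeta\le1$ and $\zeta'\ge0.49$ on $[0,1]$. The label information lost within the attacked layer is at least

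$$\Lambda\big(e^{-\rho}\zeta(a+1/m)-\zeta(a)\big)-O(1/\rho)\ge\Lambda\Big(\frac{0.49}m-\rho\Big)-O(1/\rho)\ge\frac{\Lambda\sqrt\rho}{25}-O(1/\rho).$$

That layer has mass $1/4$, and removing the conditioning on the layer costs at most $2\log4$. For large $Q$, uniformly in $\beta\in[0.6,0.65]$,

$$I(Y;T)-I(Y;T')\ge\frac{\Lambda\sqrt\rho}{200},\qquad I(X;Y)\le3\Lambda+\log4.$$

**General $\beta_0$.** Erase the label independently with probability $1-2\beta_0$. This preserves smoothness and multiplies every information $I(Y;\cdot)$ by $2\beta_0$. The optimizers at weight $2\beta_0\beta$ are exactly the earlier optimizers at weight $\beta$. Taking $Q$ large enough that also $2\beta_0\Lambda\ge1$ proves part (b). ∎
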